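# Exact recovery of regular sub-pixel changes from randomly shifted coarse images

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many coarse images are needed to locate changes at the resolution of a finer reference classification. A coarse pixel is the block average of $N=m^2$ fine pixels, and the coarse grid is shifted at each date by a known, uniformly random offset. The label means are known and separate the labels, and the scene is unchanged outside a window of any size. We consider separated patches, or entire maps, whose boundaries are Lipschitz graphs over an image axis at a scale of $\rho\le m$ fine pixels. Without noise, a linear program recovers all of them exactly from $O((N/\rho)\log N)$ dates, and no method improves this order. When $\rho$ is comparable to $m$, this is $O(m\log m)$ dates, whereas regularly interlaced grids need more than $m^2/9$. With $T$ dates and Gaussian noise of level $\sigma\le1$, the minimax area error for a $C^\beta$ shape ($\beta>1$) in a fixed window is $T^{-\beta}+(\sigma^2/T)^{\beta/(2\beta+3)}$, up to logarithms. A noiseless sensor with $T$ times more pixels cannot do better than $T^{-\beta/2}$.

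**Index Terms**—change detection, sub-pixel, mixture model, misregistration, super-resolution, image series

## I. INTRODUCTION

Locating objects that are smaller than a pixel is a recurring problem in remote sensing, microscopy and surveillance. Sensors that revisit a scene often have coarse resolution (CR), and the high resolution (HR) description of the scene is usually out of date. One would like to update the latter from the former.

Robin, Moisan and Le Hégarat-Mascle [1] compare a CR time series with an older HR classification through the linear mixture model. Their a-contrario criterion selects the CR pixels that contain a change, but does not locate the change inside them. They assume perfect co-registration, and they leave open the effect of misregistration, which they expect to accumulate errors. We show that random misregistration, once measured, allows changes to be located exactly from far fewer dates than a dimension count suggests.

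Shifted images have long been used for super-resolution [2], [3]. For an arbitrary scene, a magnification by $m$ requires about $m^2$ images. The box deconvolution results of [4] start from all $m^2$ shifts, while the single-image reconstructions of [5] use controlled motion during the exposure, which changes the kernel. Several shifted images are known experimentally to improve land-cover maps [6]. Guarantees from few measurements exist for binary or gradient-sparse images [7], [8], but for Fourier or restricted-isometry measurements rather than block averages. Shapes can also be reconstructed from one grid of pixel values [9]–[11]. The closest quantitative results are those of Cohen, Dolbeault, Mula and Somacal [10] and of Cohen, Mula and Somacal [11]. They recover a $C^\beta$ shape from the averages over $T$ grid cells with area error $O(T^{-\beta/2})$. We know of no earlier guarantee of exact recovery from $o(m^2)$ shifted block-averaged images.

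Our results assume block averages, and label means that are known and separate the labels.

1) With known random offsets and no noise, the number of dates needed to recover exactly all changes that are regular at scale $\rho$ is of order $(N/\rho)\log N$. A linear program without any tuning parameter attains it (Theorems 3.1 and 3.2).
2) With known random offsets, least squares is minimax up to logarithms for regular maps in a fixed window, at every noise level $\sigma\le1$. Without noise, $O(T)$ averages give the error $(\log T/T)^\beta$ for a $C^\beta$ shape. This doubles the exponent of [10], [11] (Theorems 4.1 and 4.2).
3) If the offsets are unknown and the reference contains no landmark, the error is at least of order $T^{-1/2}$, even for ellipses (Proposition 5.1).

The main step is a geometric inequality: the transport distance between a regular map and any admissible competitor is controlled by the $L^1$ distance between their summed-area tables. Its proof localizes and quantifies the uniqueness argument for additive sets of Fishburn, Lagarias, Reeds and Shepp [12]. We then sample this $L^1$ distance by symmetrization and contraction, as Talagrand did for subspaces of $L^1$ [13]. Indyk and Thaper [14] related randomly shifted grids to transport distances, using grids of all sizes; only one size is available here. Our lower bound for exact recovery uses a Ryser switch [15].

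Section II sets the model and Section III treats exact recovery. Section IV deals with noise and smoother boundaries, and Section V with unknown offsets. The longer proofs are in the appendices.

## II. OBSERVATION MODEL

Lengths are measured in HR pixels, the pixel $x\in\mathbb Z^2$ being the square $x+(-1,0]^2$. Let $m\ge2$ be an integer, let $N=m^2$, and let $L\ge2$ be the number of labels. A *proportion map* assigns a probability vector of $\mathbb R^L$ to each pixel. It is a *label map* if its values are basis vectors $e_l$.

The reference $u^0$ is a known label map. The current label map $u^*$ is unknown and is the same at all dates. Every map considered agrees with $u^0$ outside the window $\mathcal D=[0,nm]^2$.

At date $t\in\{1,\dots,T\}$, the labels have known deterministic means $\mu_t\in[-1,1]^L$, and the CR grid has a known offset $s_t\in[0,m)^2$. We observe $v_t=V_tu^*$, where

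$$
(V_tu)(y)=\frac1N\int_{s_t+my+(-m,0]^2}\mu_t\cdot u,\qquad y\in\{0,\dots,n\}^2. \tag{1}
$$

For $s_t=0$ this is the mixture model of [1]. The offsets are called *random* when they are independent and uniform on $[0,m)^2$.

Let $|z|$ denote the $\ell^1$ norm. The separation of the labels is measured by

$$
\kappa=\min\Big\{\frac1T\sum_t|\mu_t\cdot z|\ :\ \sum_lz_l=0,\ |z|=1\Big\}\le1, \tag{2}
$$

and we assume $\kappa>0$. For two labels, $\kappa$ is half the average gap between their means.

Let $w$ be the difference of two proportion maps. Its *summed-area table* is $F(p)=\int_{x\le p}w$, with the coordinatewise order. It satisfies

$$
\mu_t\cdot F(s_t+my)=N\sum_{y'\le y}(V_tw)(y'). \tag{3}
$$

Conversely, $N(V_tw)(y)$ is an alternating sum of $\mu_t\cdot F$ over the four corners of the CR pixel. Since $F$ is bilinear on each HR pixel $P$, equivalence of norms gives

$$
\sum_{p\text{ corner of }P}|F(p)|\le C\int_P|F|. \tag{4}
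$$

Fix an integer $1\le\rho\le m$. Let $\mathcal W$ be the set of functions $W:\mathbb R^2\to\mathbb R^L$ whose components are bounded by $\rho$ and 1-Lipschitz in each variable. A function on $\mathbb Z^2$ with these properties extends bilinearly to an element of $\mathcal W$. With $\mathcal D^+=[-m,(n+1)m]^2$, we set

$$
\|F\|=\int_{\mathcal D^+}|F|,\qquad \langle W,w\rangle=\sum_xW(x)\cdot w(x),\qquad \|w\|_*=\sup_{W\in\mathcal W}\langle W,w\rangle .
$$

The last quantity is a Kantorovich transport norm, truncated at distance $\rho$.

Sections IV and V also use a *continuous model*. There, $m=N=1$ in (1), the maps are arbitrary measurable functions, $\rho\in(0,1]$, and sums over $x$ are integrals. We write $X=\mathbb Z^2$ in the discrete model and $X=\mathbb R^2$ in the continuous one.

## III. EXACT RECOVERY OF THE CHANGES

### A. Definition of regular changes and main result

All squares have sides parallel to the axes. We fix $\lambda\ge1$. In this section, constants depend on $\lambda$ only.

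**Definition 3.1 (Regular set):** A set $A\subset X$ is *regular* if, for every open square $B$ of side $\rho$,
$$A\cap B=\{x\in X\cap B:\ g(x)\ge0\},$$
where $g(x)=\pm(f(x_1)-x_2)$ or $g(x)=\pm(f(x_2)-x_1)$ for some $\lambda$-Lipschitz function $f:\mathbb R\to\mathbb R$.

**Definition 3.2 (Regular map):** The label map $u^*$ is *regular* if there are regular sets $A_1,\dots,A_L$, possibly empty, for which one of the following holds.

- (a) *Patches.* The $A_l$ lie in the window, and no open square of side $\rho$ meets two of them. Moreover $u^*=e_l$ on $A_l$, and $u^*=u^0$ elsewhere.
- (b) *Entire map.* Inside the window, $\{u^*=e_l\}$ coincides with $A_l$ for every $l$ (almost everywhere, in the continuous model).

Nothing is assumed about $u^0$. We look for the smallest changed surface that explains the data:

$$
\text{minimize } S(u)=\sum_x\big(1-u^0(x)\cdot u(x)\big)\ \text{ over proportion maps with } V_tu=v_t \text{ for all } t. \tag{5}
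$$

This linear program has $Ln^2N$ variables and uses neither $\rho$ nor $\lambda$. Its analysis rests on two propositions, of which the first holds in both models.

**Proposition 3.1 (Transport inequality):** Let $u^*$ be regular, let $u$ be a proportion map, and let $w=u-u^*$. In case (a), assume $S(u)\le S(u^*)$. Then
$$\rho\,\|w\|_*\le C\|F\|.$$

*Proof* — Let $B_j$ be the open squares of side $\rho$ that are centred on $(\rho/2)\mathbb Z^2$ and meet $\mathcal D$. Let $\chi_j$ be the tensor-product hat function of $B_j$. Then $B_j\subset\mathcal D^+$, we have $\sum_j\chi_j=1$ on $\mathcal D$, and no point lies in more than four squares. Set $r=(\lambda+1)\rho$. Call a function *additive* if it has the form $a(x_1)+b(x_2)$.

*Step 1: locally additive functions.* Let $G=\sum_j\chi_jG_j$, where each component of $G_j$ is additive, $(\lambda+1)$-Lipschitz in each variable, and bounded by $2r$ on $B_j$. Since $\partial_{12}G_j=0$, the product rule bounds each component of $\partial_{12}G$ by $C/\rho$. From $G(x)=\int_{p\ge x}\partial_{12}G$ we get
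$$\langle G,w\rangle=\int\partial_{12}G(p)\cdot F(\lfloor p\rfloor)\,dp,$$
with $F(p)$ in place of $F(\lfloor p\rfloor)$ in the continuous model. Using (4) in the discrete model, we obtain

$$
|\langle G,w\rangle|\le C\|F\|/\rho. \tag{6}
$$

The same bound holds for each component separately.

*Step 2: approximation near a boundary.* Let $A$ be regular. Put $g_j=-r$ if $B_j$ misses $A$, and $g_j=r$ if $\emptyset\ne X\cap B_j\subset A$. Otherwise let $g_j$ be the function of Definition 3.1; it vanishes somewhere in $B_j$. In all cases $g_j$ is additive and $|g_j|\le r$ on $B_j$. Define
$$\psi=\sum_j\chi_jg_j,\qquad d=\sum_j\chi_j|g_j|.$$
Then $\psi=d$ on $A$ and $\psi=-d$ on $X\setminus A$.

Let $W\in\mathcal W$. Put $G_j=0$ when $g_j$ is constant. When $g_j=\pm(f(x_1)-x_2)$, put $G_j(x)=W(x_1,f(x_1))$, and proceed symmetrically for the other axis. Each component of $W-G_j$ is bounded by $|g_j|$ on $B_j$. Hence $G=\sum_j\chi_jG_j$ satisfies (6), and

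$$
|W_l-G_l|\le d\quad\text{on }\mathcal D\text{, for every label }l. \tag{7}
$$

*Step 3: case (b).* Fix $l$ and apply Step 2 to $A_l$. We have $w_l\le0$ on $A_l$ and $w_l\ge0$ elsewhere, so
$$\sum_xd\,|w_l|=-\langle\psi,w_l\rangle\le C\|F_l\|/\rho .$$
By (6) and (7), $\langle W_l,w_l\rangle\le C\|F_l\|/\rho$. Summing over $l$ gives the result.

*Step 4: case (a).* Apply Step 2 to $A=\bigcup_lA_l$, which is regular. If $B_j$ meets $A$, let $l(j)$ be the index of the only $A_l$ that it meets. Define
$$\Psi=\sum_{j:\,B_j\cap A\ne\emptyset}\chi_j\,(r+g_j)\,e_{l(j)},\qquad\Theta=ru^0+\Psi .$$
The function $\Psi$ satisfies (6). Its components are non-negative, and their sum on $\mathcal D$ is $r+\psi$.

Let $x$ lie in the window, with $u^*(x)=e_k$. We claim that $\Theta_k(x)-\Theta_l(x)\ge d(x)$ for all $l\ne k$.

- If $x\in A$, then $\Psi(x)=(r+d)e_k$. Thus $\Theta_k\ge r+d$ and $\Theta_l\le r$.
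- If $x\notin A$, then $u^0(x)=e_k$. Thus $\Theta_k\ge r$ and $\Theta_l=\Psi_l\le r-d$.

Now $w_l(x)\ge0$ for $l\ne k$, and $\sum_lw_l(x)=0$. It follows that $\Theta\cdot w\le-d|w|/2$. Since $\langle u^0,w\rangle=S(u^*)-S(u)\ge0$, we get
$$\sum_xd\,|w|\le-2\langle\Psi,w\rangle\le C\|F\|/\rho .$$
Together with (6) and (7), this gives $\langle W,w\rangle\le C\|F\|/\rho$. □

**Proposition 3.2 (Sampling inequality):** Consider the discrete model with random offsets. Let $\eta,\varepsilon\in(0,1]$ and $T\ge C\eta^{-2}(N/\rho)\log(NL/\varepsilon)$, where $C$ is absolute. With probability at least $1-\varepsilon$, for every $n$ and every difference $w$ of two proportion maps,

$$
\kappa\|F\|\le\frac NT\sum_t\sum_{y\in\{-1,\dots,n\}^2}|\mu_t\cdot F(s_t+my)|+\eta\big(\|F\|+2\rho\|w\|_*\big). \tag{8}
$$

The proof is in Appendix A.

**Theorem 3.1 (Exact recovery):** Consider the discrete model with random offsets and no noise. Let $\varepsilon\in(0,1)$ and
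$$T\ \ge\ \frac{C}{\kappa^2}\,\frac N\rho\,\log\frac{NL}\varepsilon .$$
With probability at least $1-\varepsilon$, the following holds for all window sizes and all references simultaneously: every regular $u^*$ is the unique solution of (5).

*Proof* — Let $u$ be feasible with $S(u)\le S(u^*)$, and let $w=u-u^*$. By (3), the double sum in (8) vanishes. Proposition 3.1 then gives $\kappa\|F\|\le C'\eta\|F\|$ for some $C'\ge1$. With $\eta=\kappa/(2C')$ we obtain $F=0$, hence $w=0$. □

### B. Discussion on the assumptions

A bounded $C^1$ domain is regular at some scale. So is a polygon, unless the two edges leaving one of its vertices point into the same closed quadrant. In particular, obtuse corners and junctions of three labels at $120^\circ$ are allowed, but right angles aligned with the axes are not. The restriction of a regular set to $\mathbb Z^2$ is regular.

The number of patches is not limited. When $\rho$ is a small fraction of $m$, patches may be smaller than a CR pixel, and every CR pixel of the window may contain a change. When $\rho=1$, every label map is regular, and the bound becomes $N\log N$.

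### C. Comparison with other methods and other offsets

The next result shows that Theorem 3.1 has the optimal dependence on $N$ and $\rho$, including the logarithm.

**Theorem 3.2:** Let $m\ge4$, $n\ge6$ and $u^0\equiv e_1$. In each of the following cases, two distinct regular maps produce the same series, whatever the label means.

1) The offsets are arbitrary and $T<N/(30\rho)$.
2) The offsets are random and $T\le c\,(N/\rho)\log N$, where $c>0$ is absolute. The conclusion then holds with probability at least $1-\lfloor m/2\rfloor^{-1/2}$.
3) The offsets lie in $(m/k)\mathbb Z^2$ for an integer $k\le m/3$, and $T$ is arbitrary.

*Proof* — Let $R=2\rho$ and $D=\{x\in\mathbb Z^2:|x_1-\frac12|+|x_2|\le R+\frac12\}$. Define
$$A=D\setminus\{(0,R),(1,-R)\},\qquad A'=D\setminus\{(1,R),(0,-R)\}.$$

Both sets are regular. To see this, consider the pixels of an open square of side $\rho$. If $x_2$ has constant sign on them, the boundary is a 1-Lipschitz graph over the first axis. Otherwise $|x_2|<\rho$ on them. If $x_1-\frac12$ has constant sign, the boundary is then a 1-Lipschitz graph over the second axis. In the remaining case $|x_1-\frac12|<\rho$ as well, and all these pixels belong to both sets.

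Paint $A$ or $A'$ with label 2. The difference of the indicators is $(\delta_1-\delta_0)\otimes(\delta_R-\delta_{-R})$. Its summed-area table vanishes outside an open rectangle with integer corners and size $2\times(4\rho+1)$. If this rectangle contains no corner of any CR pixel, the two series coincide.

Any integer translate of the construction can be brought into the window by a further translation in $m\mathbb Z^2$, because $4\rho+2\le5m$. So it suffices to find one such empty rectangle in the plane.

In case 3, the vertical grid lines are at least 3 apart, which leaves an empty vertical strip of width 2 with integer sides.

For the other cases, let $b=\min(5\rho,m)$. The square $[0,m)^2$ contains
$$q=\lfloor m/2\rfloor\lfloor m/b\rfloor\ge N/(30\rho)$$
disjoint half-open integer rectangles of size $2\times b$. It is enough that one of them contain no offset; when $b=m$, a whole vertical strip is then empty. This proves case 1.

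In case 2, the events that these rectangles are empty are pairwise negatively correlated. If $T\le\frac14q\log q$, the expected number of empty rectangles is at least $q(1-1/q)^T\ge\sqrt q$. By Chebyshev's inequality, the probability that none is empty is at most $q^{-1/2}$. Finally $q\ge\lfloor m/2\rfloor$, so $\log q\ge c'\log N$. □

Thus a perfectly co-registered series never suffices, and regular $k\times k$ interlacing needs more than $N/9$ dates, however large $\rho\le m$ is.

## IV. THEORETICAL PERFORMANCES

### A. Image model

We now use the continuous model, with observations $v_t(y)=(V_tu^*)(y)+\sigma\xi_t(y)$. The $\xi_t(y)$ are independent standard Gaussian variables, independent of the offsets, and $0\le\sigma\le1$. The error of an estimate $\hat u$ is $\|\hat u-u^*\|_1=\int|\hat u-u^*|$.

Let $\mathcal C_1$ be the class of regular maps of type (b). For $\beta>1$, take $L=2$. Let $\mathcal C_\beta$ be the class of maps equal to $e_2$ on a set $A\subset\mathcal D$ and to $e_1$ on $\mathcal D\setminus A$, where
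$$A=\{\phi\ge0\},\qquad\|\phi\|_{C^\beta(\mathbb R^2)}\le M,\qquad|\phi|+|\nabla\phi|\ge1/M .$$
For integer $\beta$, $C^\beta$ means that the derivatives of order $\beta-1$ are Lipschitz. By the implicit function theorem, $\mathcal C_\beta\subset\mathcal C_1$ for some $\rho$ and $\lambda$ depending only on $\beta$ and $M$.

In this section, constants may depend on $n$, $L$, a lower bound on $\kappa$, and the parameters of the class. They do not depend on $T$ or $\sigma$.

### B. Sensitivity to the noise level

**Theorem 4.1:** Let the offsets be random, and let $T\ge2$, $\beta\ge1$ and $u^*\in\mathcal C_\beta$. Let $\hat u$ minimize $\sum_{t,y}(v_t(y)-(V_tu)(y))^2$, over all proportion maps if $\beta=1$ and over $\mathcal C_\beta$ if $\beta>1$. Then
$$\mathbb E\|\hat u-u^*\|_1\le C\Big(\frac{\log T}T\Big)^\beta+C\Big(\frac{\sigma^2\log T}T\Big)^{\frac\beta{2\beta+3}} .$$

The proof is in Appendix B. For $\beta=1$, only the averages of $u$ over the cells of the common refinement of the grids enter the criterion, so $\hat u$ solves a finite convex program. For $\beta>1$, a minimizer exists by compactness, but we do not claim that it can be computed efficiently.

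### C. Impact of the offsets

**Theorem 4.2:** Assume that $M$ is large enough if $\beta>1$, and that $\lambda$ and $1/\rho$ are large enough if $\beta=1$. For any offsets chosen independently of the data, and any estimator,
$$\sup_{u^*\in\mathcal C_\beta}\mathbb E\|\hat u-u^*\|_1\ge c\,T^{-\beta}+c\,(\sigma^2/T)^{\frac\beta{2\beta+3}} .$$
For regular $\sqrt T\times\sqrt T$ interlacing, or for a single grid of step $T^{-1/2}$, the left side is at least $c\,T^{-\beta/2}$, even if $\sigma=0$.

The proof is in Appendix C. Random offsets are therefore optimal up to logarithms at every noise level. Theorems 4.1 and 4.2 show that they improve on interlacing at high contrast, namely when $\sigma^2\log T=o(T^{-\beta-1/2})$.

## V. THE CASE OF UNKNOWN OFFSETS

With exact data, the means and the offsets can be read on unchanged parts of the reference. A square of side $3m$ with the single label $l$ contains a CR pixel whose index does not depend on $s_t$, and its value is $\mu_t(l)$.

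Next, consider a straight vertical edge between two wide pure areas with different means. The sum of a fixed run of CR pixels across this edge is a non-constant affine function of the first coordinate of $s_t$. A horizontal edge gives the second coordinate.

Some information of this kind is necessary.

**Proposition 5.1:** Consider the continuous model with $\sigma=0$, $L=2$ and $u^0\equiv e_1$. Suppose that the offsets are random and not observed. For any estimator, there is an elliptic patch, with semi-axes in $[1/6,3/8]$, on which the expected error is at least $c\,T^{-1/2}$.

*Proof* — For $a\in[1,3/2]$, let $A_a$ be the ellipse with centre $(\frac12,\frac12)$ and with horizontal and vertical semi-axes $a/4$ and $1/(4a)$. The image with offset $s=(s_1,s_2)$ is determined by the areas of $A_a$ in the four quadrants at $s$.

An area-preserving diagonal map sends $A_a$ to $A_1$. Hence the image is a function, independent of $a$, of the pair
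$$\Big(\pi\big(4(s_1-\tfrac12)/a\big),\ \pi\big(4a(s_2-\tfrac12)\big)\Big),$$
where $\pi$ is the projection onto $[-1,1]$.

The two coordinates are independent. The first has density $a/4$ on $(-1,1)$ and mass $(2-a)/4$ at each endpoint. The second has the same law with $1/a$ in place of $a$. So the Kullback–Leibler divergence between the series generated by $A_a$ and by $A_1$ is at most $CT(a-1)^2$.

For $a=1+c'T^{-1/2}$ with $c'$ small, Pinsker's inequality bounds their total variation distance by $1/2$. The area of $A_a\triangle A_1$ is at least $c''(a-1)$, and the two-point bound [17, Ch. 2] concludes. □

## VI. CONCLUSION

For regular changes and exact data, the number of randomly shifted CR images needed for exact HR recovery is of order $(N/\rho)\log N$. At a fixed feature size relative to the CR pixel, it is nearly linear in the magnification rather than quadratic. The same transport inequality gives the minimax error under noise, up to logarithms.

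These results assume block averages and exactly known offsets and means. The constants have not been optimized, and we make no numerical claim at the ratio $16\times16$ used in [1]. Optical blur, imperfect calibration and the corners excluded in Section III-B remain to be studied.

## APPENDIX A: PROPOSITION 3.2

We use the contraction principle [16, Thm. 11.6] in the following form. Let $\epsilon_t$ be independent random signs, let $\mathcal A\subset\mathbb R^T$ be a bounded set containing $0$, and let $\Phi$ be convex and non-decreasing. Then
$$\mathbb E\,\Phi\Big(\sup_{a\in\mathcal A}\sum_t\epsilon_t|a_t|\Big)\le\mathbb E\,\Phi\Big(\sup_{a\in\mathcal A}\sum_t\epsilon_ta_t\Big).$$

*Proof* — *Step 1: reduction to one period.* Cut $[0,m)$ into intervals with integer endpoints and lengths in $[\rho,2\rho]$. Their products $Q$ partition $\Omega=[0,m)^2$.

Consider continuous functions $F:\overline\Omega\to\mathbb R^L$ that are bilinear on each pixel, and put $w=\partial_{12}F$. Let $\|w\|_{*,Q}$ be the supremum of $\langle W,w\rangle$ over those $W\in\mathcal W$ that vanish at all pixels outside $Q$. Define
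$$\mathcal N(F)=\int_\Omega|F|+\rho\sum_Q\|w\|_{*,Q},$$
$$Z=\sup_{\mathcal N(F)\le1}\frac1T\sum_t\Big(\int_\Omega|\mu_t\cdot F|-N|\mu_t\cdot F(s_t)|\Big).$$

The event $Z\le\eta$ implies (8). Indeed, apply it to each translate $F(\cdot+my)$ and sum over $y$. The components of $F(p)$ sum to zero, so (2) bounds the integrals from below by $\kappa\|F\|$. Moreover, a sum of test functions supported on distinct rectangles is bounded by $\rho$ on $\mathbb Z^2$ and has increments at most 2. The local norms therefore add up to at most $2\|w\|_*$.

*Step 2: symmetrization.* Each term in $Z$ is centred. For $\theta>0$, symmetrization and contraction give

$$
\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(2\theta\sup_{\mathcal N(F)\le1}\frac NT\sum_t\epsilon_t\,\mu_t\cdot F(s_t)\Big). \tag{9}
$$

*Step 3: a deterministic bound.* Let $h_p$ be the bilinear hat function at the integer point $p$. For $p\in\overline Q\cap\mathbb Z^2$, set
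$$\nu_Q(p)=\frac NT\sum_{t:\,s_t\in Q}\epsilon_t\,h_p(s_t)\,\mu_t .$$
The linear form in (9) equals $\sum_Q\sum_p\nu_Q(p)\cdot F(p)$. Let $\rho H$ be the largest absolute value of the sum of one component of some $\nu_Q$ along a horizontal or vertical segment of $\overline Q\cap\mathbb Z^2$.

Fix $Q$; the following bounds are componentwise. Write $\nu_Q=g+\nu'$, where $g(p)$ is the mean of $\nu_Q$ on the row of $p$, plus its mean on the column of $p$, minus its overall mean. Then $g$ is bounded by $3H$. All row sums and column sums of $\nu'$ vanish. Its sums along segments are at most $\rho H+3H(2\rho+1)\le10\rho H$.

Put $W(x)=\sum_{p\ge x}\nu'(p)$ for $x\in\mathbb Z^2$. Since the row and column sums vanish, $W$ is zero at all pixels outside $Q$. Its increments are segment sums, hence at most $10\rho H$. Each pixel of $Q$ is within $\rho$ steps of the outside, so $W$ is bounded by $10\rho^2H$. Summation by parts gives
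$$\sum_p\nu'(p)\cdot F(p)=\langle W,w\rangle\le10\rho H\,\|w\|_{*,Q}.$$
By (4), $\sum_pg(p)\cdot F(p)\le CH\int_Q|F|$. Hence the supremum in (9) is at most $C_1H$, for an absolute constant $C_1\ge1$.

*Step 4: the tail of $Z$.* There are at most $N/\rho^2$ rectangles, each with at most $54\rho^3$ segments. So $H$ is the maximum of at most $108LN^2$ variables of the form
$$\pm\frac N{\rho T}\sum_t\epsilon_tY_t .$$
In each of them the $Y_t$ are independent, $|Y_t|\le1$, and $\mathbb P(Y_t\ne0)\le4\rho/N$. For $0<a\le1$, the inequality $\cosh a\le1+a^2$ gives $\mathbb Ee^{a\epsilon_tY_t}\le e^{4\rho a^2/N}$.

Take $a=\eta/(16C_1)$ and $\theta=a\rho T/(2C_1N)$. By (9) and Markov's inequality,
$$\mathbb P(Z>\eta)\le108LN^2\exp\Big(\frac{\rho T}N\Big(4a^2-\frac{a\eta}{2C_1}\Big)\Big)=108LN^2\exp\Big(-\frac{\eta^2\rho T}{64C_1^2N}\Big).$$
This is at most $\varepsilon$ under the hypothesis on $T$. □

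## APPENDIX B: THEOREM 4.1

Write $w=\hat u-u^*$, $E=\|w\|_1$ and $K=\|w\|_*$. Note that $K\le E\le2n^2$.

**Lemma B.1:** Let $u^*\in\mathcal C_\beta$. Let $\hat u$ be any proportion map if $\beta=1$, and any element of $\mathcal C_\beta$ if $\beta>1$. Then $E^{1+1/\beta}\le CK$.

*Proof* — First let $\beta=1$. Take $W_l=\pm\min(\operatorname{dist}(\cdot,\partial A_l),\rho)$, with the negative sign on $A_l$. Then $W\in\mathcal W$, and $\sum_l\int|W_l||w_l|\le K$.

Near the window, $\partial A_l$ is covered by a bounded number of Lipschitz graphs. For $\tau\le\rho$, the points of $\mathcal D$ within distance $\tau$ of it therefore have area at most $C\tau$. Hence $E\le C\tau+K/\tau$. Taking $\tau=cE$ gives $E^2\le CK$.

Now let $\beta>1$, and suppose that $E^{1+1/\beta}/K\to\infty$ along a sequence of pairs in $\mathcal C_\beta$. Since $E^2\le CK$, we have $E\to0$. Along a subsequence, both defining functions converge locally in $C^1$. Their limits define the same set $A$, and their gradients on $\partial A$ are non-zero and positively proportional.

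Up to exchanging the axes, each point of $\partial A$ thus has a rectangular neighbourhood $I\times J$ with the following property. Far enough in the sequence, the two sets are both subgraphs, or both epigraphs, of functions $f$ and $\tilde f$ from $I$ into a fixed compact subinterval of $J$. By the implicit function theorem, their $C^\beta$ norms are bounded. Finitely many smaller rectangles $I'\times J$, with $\overline{I'}\subset I$, cover $\partial A$, and they eventually cover the symmetric difference of the two sets.

Fix one rectangle and put $g=f-\tilde f$. Let $\varphi$ be a smooth, even, compactly supported kernel with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $\varphi_\omega=\omega^{-1}\varphi(\cdot/\omega)$. For small $\omega$, we have $|g-g*\varphi_\omega|\le C\omega^\beta$ on $I'$. Moreover,
$$\int_{I'}|g*\varphi_\omega|=\int ga,\qquad a=\big(\mathbf 1_{I'}\operatorname{sign}(g*\varphi_\omega)\big)*\varphi_\omega .$$
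The function $a$ is supported in $I$, with $|a|\le C$ and $|a'|\le C/\omega$. Let $b$ be a fixed smooth cutoff in $J$, equal to 1 on the compact subinterval. Testing $w$ against $\pm a(x_1)b(x_2)e_2$ gives $\int ga\le CK/\omega$.

Summing over the rectangles yields $E\le CK/\omega+C\omega^\beta$. With $\omega=cE^{1/\beta}$, this contradicts the choice of the sequence. □

*Proof of the theorem* — We may assume that $T$ is large. Put $\delta=\log T/T$ and $\|Vw\|_T^2=\frac1T\sum_{t,y}(V_tw)(y)^2$.

*Step 1: sampling.* Fix a small constant $\eta$, and then let $k=\lfloor c/\delta\rfloor$ with $c$ small enough. Use an auxiliary HR grid of step $1/k$. Proposition 3.2 applies to it, with both its parameters $m$ and $\rho$ equal to $k$ and with $\varepsilon=T^{-\beta}$. By the Chernoff bound, with probability at least $1-T^{-\beta}$, each of the $k$ rows and $k$ columns of cells of $[0,1)^2$ contains at most $2T/k$ offsets. We work on these two events.

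Let $\bar w$ be obtained by averaging $w$ over the cells, and let $\bar F$ be its summed-area table. Then $|F(p)-\bar F(p)|$ is at most the integral of $|w|$ over the row and the column of cells containing $p$. Hence
$$\|F-\bar F\|+\frac1T\sum_{t,y}|F-\bar F|(s_t+y)\le CE/k .$$

In the present units, the term $\rho\|\bar w\|_*$ of (8) is a supremum over test functions that are bounded by 1 and 1-Lipschitz in each variable, evaluated at cell corners. It is therefore at most $K/\rho+2E/k$, where $\rho$ is again the parameter of the class. Applying (8) to $\bar w$, and then (3) and the Cauchy–Schwarz inequality, we get
$$\kappa\|F\|\le C\|Vw\|_T+C\eta(\|F\|+K)+CE/k,$$
with $C$ independent of $\eta$. By Proposition 3.1, $K\le C\|F\|$. For $\eta$ small enough, it follows that

$$
K\le C_0\big(\|Vw\|_T+\delta E\big),\qquad C_0\ge1. \tag{10}
$$

*Step 2: noise.* Let $y_t(x)$ be the index of the CR pixel containing $x$ at date $t$, and let
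$$U(x)=\frac1T\sum_t\xi_t(y_t(x))\,\mu_t .$$
The minimality of $\hat u$ gives $\|Vw\|_T^2\le2\sigma\langle U,w\rangle$.

By the row and column counts, at most $CT(|x-x'|+\delta)$ dates place $x$ and $x'$ in different CR pixels. Given the offsets, each component of $U(x)-U(x')$ is thus a centred Gaussian variable with variance at most $C(|x-x'|+\delta)/T$. The function $U$ is constant on each of the at most $CT^2$ cells of the common refinement of the grids. A union bound over pairs of cells shows that, with probability at least $1-T^{-\beta}$,
$$|U_l(x)|\le C\sqrt\delta,\qquad|U_l(x)-U_l(x')|\le C\sqrt{\delta(|x-x'|+\delta)}$$
for all $x,x'\in\mathcal D$ and all $l$.

Let $h\in[\delta,1]$ and $\Lambda=C\sqrt{\delta/h}$. The two bounds above are at most $\Lambda$ and $\Lambda(|x-x'|+h)$. Consider the function
$$x\mapsto\inf_{x'\in\mathcal D}\big(U_l(x')+\Lambda|x-x'|\big),$$
truncated at $\pm\Lambda$. It is $\Lambda$-Lipschitz and is within $\Lambda h$ of $U_l$ on $\mathcal D$. Therefore

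$$
\|Vw\|_T^2\le C\sigma\sqrt{\delta/h}\,(K+hE)\qquad\text{for all }h\in[\delta,1]. \tag{11}
$$

*Step 3: conclusion.* If $K\le2C_0\delta E$, Lemma B.1 gives $E\le C\delta^\beta$.

Otherwise $h=K/E$ lies in $[\delta,1]$, and (10) gives $K\le2C_0\|Vw\|_T$. By (11), $K^2\le C\sigma\sqrt{\delta KE}$, that is, $K^3\le C\sigma^2\delta E$. Lemma B.1 then gives $E^{(2\beta+3)/\beta}\le C\sigma^2\delta$.

The excluded events contribute at most $CT^{-\beta}$ to the expectation. □

## APPENDIX C: THEOREM 4.2

*Proof* — We use Assouad's method [17, Ch. 2]. Fix a smooth shape in $(0,1)^2$ whose boundary contains a segment of the line $x_2=x_1$. Divide a fixed inner part of this segment into $k$ equal pieces, with abscissae in $[z_j,z_j+\omega]$. Thus $\omega=c/k$.

Let $a\ne0$ be a smooth function of small amplitude, supported in $[\frac14,\frac34]$, with $\int a=0$. For $\tau\in\{0,1\}^k$, replace the segment by the graph
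$$x_2=x_1+\sum_j\tau_j\,\omega^\beta a\big((x_1-z_j)/\omega\big).$$
Paint the shape with label 2 and the rest of the window with label 1. The perturbation is bounded in $C^\beta$ and small in $C^1$, uniformly in $k$. So all these maps belong to $\mathcal C_\beta$ under the assumptions on its parameters.

Changing $\tau_j$ modifies the map by a function $w_j$ supported in the square $S_j=(z_j,z_j+\omega)^2$. It satisfies $\int w_j=0$ and $\|w_j\|_1=c'\omega^{\beta+1}$. On $S_j$, the map depends only on $\tau_j$.

Condition on the offsets. Let $\Delta_j$ be the total variation distance between the laws of the data for two vectors $\tau$ that differ only at $j$. By linearity, it does not depend on the other coordinates. For uniform $\tau$, the two-point bound on each $S_j$ gives

$$
\mathbb E\|\hat u-u^*\|_1\ge\frac12\sum_j\|w_j\|_1(1-\Delta_j). \tag{12}
$$

The right side is at least $c\,k^{-\beta}$ as soon as $\Delta_j\le1/2$ for half of the indices.

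Since $\int w_j=0$, we have $V_tw_j=0$ unless a line of the grid of date $t$ cuts $S_j$. Let $n_j$ be the number of such dates. Each date cuts at most two of the squares, so $\sum_jn_j\le2T$. We make three choices of $k$.

- For $k=4T$, at least half of the $n_j$ vanish. This gives $c\,T^{-\beta}$.
- If $\sigma>0$, at least half of the $n_j$ are at most $4T/k$. For these indices, the Kullback–Leibler divergence is at most $CT\sigma^{-2}k^{-2\beta-3}$. With $k=\lceil C'(T/\sigma^2)^{1/(2\beta+3)}\rceil$, Pinsker's inequality gives $\Delta_j\le1/2$. This yields $c\,(\sigma^2/T)^{\beta/(2\beta+3)}$.
- For regular interlacing, or for a single grid of step $T^{-1/2}$, at most $2\lceil\sqrt T\rceil$ distinct grid lines meet $(0,1)^2$. With $k=4\lceil\sqrt T\rceil$, at least half of the squares are never cut. This gives $c\,T^{-\beta/2}$. □

## REFERENCES

[1] A. Robin, L. Moisan, and S. Le Hégarat-Mascle, "An a-contrario approach for sub-pixel change detection in satellite imagery," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, no. 11, pp. 1977–1993, 2010.

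[2] S. Baker and T. Kanade, "Limits on super-resolution and how to break them," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 24, no. 9, pp. 1167–1183, 2002.

[3] Z. Lin and H.-Y. Shum, "Fundamental limits of reconstruction-based superresolution algorithms under local translation," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 26, no. 1, pp. 83–97, 2004.

[4] P. Felzenszwalb, "Deconvolution with a box," arXiv:2407.11685, 2024.

[5] G. Litterio, J.-D. Lizarazo-Ferro, P. Felzenszwalb, and R. Zia, "Super-resolution with structured motion," arXiv:2505.15961, 2025.

[6] F. Ling, Y. Du, F. Xiao, H. Xue, and S. Wu, "Super-resolution land-cover mapping using multiple sub-pixel shifted remotely sensed images," *Int. J. Remote Sens.*, vol. 31, no. 19, pp. 5023–5040, 2010.

[7] Y. Mao, "Reconstruction of binary functions and shapes from incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3642–3653, 2012.

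[8] D. Needell and R. Ward, "Stable image reconstruction using total variation minimization," *SIAM J. Imaging Sci.*, vol. 6, no. 2, pp. 1035–1058, 2013.

[9] M. Fatemi, A. Amini, L. Baboulaz, and M. Vetterli, "Shapes from pixels," *IEEE Trans. Image Process.*, vol. 25, no. 3, pp. 1193–1206, 2016.

[10] A. Cohen, M. Dolbeault, O. Mula, and A. Somacal, "Nonlinear approximation spaces for inverse problems," arXiv:2209.09314, 2022.

[11] A. Cohen, O. Mula, and A. Somacal, "High order recovery of geometric interfaces from cell-average data," arXiv:2402.00946, 2024.

[12] P. Fishburn, J. Lagarias, J. Reeds, and L. Shepp, "Sets uniquely determined by projections on axes I. Continuous case," *SIAM J. Appl. Math.*, vol. 50, no. 1, pp. 288–306, 1990.

[13] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, vol. 108, no. 2, pp. 363–369, 1990.

[14] P. Indyk and N. Thaper, "Fast image retrieval via embeddings," in *Proc. 3rd Int. Workshop on Statistical and Computational Theories of Vision*, 2003.

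[15] H. J. Ryser, "Combinatorial properties of matrices of zeros and ones," *Canad. J. Math.*, vol. 9, pp. 371–377, 1957.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
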